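# Unique Games Hardness of $k^{1-\epsilon}$ for Directed Multicut on Networks of Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

#### Abstract

Cutting each of the $k$ commodities of a directed network separately gives a $k$-approximation for minimum multicut. For fixed $k$ this is optimal under the Unique Games Conjecture, but the proofs rest on an example whose size is exponential in $k$. Cheriyan, Karloff, and Rabani showed that examples of that form must be exponentially large. This left room for a guarantee such as $\sqrt{k}\log n$ on $n$-vertex networks. We exclude such guarantees, assuming the Unique Games Conjecture and that NP is not contained in quasi-polynomial time. Under these assumptions, for every $\epsilon>0$ there is a $\gamma>0$ such that no polynomial-time algorithm achieves ratio $k^{1-\epsilon}\exp(\gamma\sqrt{\ln n/\ln\ln n})$. The same holds for directed (non-bipartite) sparsest cut. The proof composes multicut instances so that the gap grows almost as fast as the number of commodities.

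## 1 Introduction

In Directed Multicut we are given an $n$-vertex digraph with arc capacities and $k$ ordered pairs of vertices $(s_i,t_i)$, called commodities. A set $M$ of arcs *separates* commodity $i$ if it meets every $s_i\to t_i$ path. The goal is to find a *multicut*, a set separating all commodities, of minimum capacity. In Directed Sparsest Cut (the non-bipartite version, with unit demands) one instead minimizes the capacity of $M$ divided by the number of commodities it separates. Both problems can be approximated within a factor of $k$ by $k$ minimum-cut computations. For undirected multicut, Garg, Vazirani, and Yannakakis [9] reduce this factor to $O(\log k)$.

Saks, Samorodnitsky, and Zosin [18] found directed networks whose multicut-to-flow ratio is arbitrarily close to $k$. Cheriyan, Karloff, and Rabani [6] pointed out that these networks have exponentially many vertices in $k$, and proved this unavoidable for networks of the same form with ratio at least $k/2$. Later, Chekuri and Madan [5] and Lee [15] used the same networks to prove hardness of $k-\epsilon$ for every *fixed* $k$, assuming the Unique Games Conjecture (UGC) of Khot [13].

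In all of these instances $k=O(\log n)$. So the observation of [6] raises an algorithmic question: is the linear dependence on $k$ an artifact of exponentially large networks? For example, can one achieve ratio $\sqrt{k}\log n$, or $k^{0.99}(\log n)^{100}$?

We show that one cannot, assuming the UGC and a standard complexity hypothesis. The basis is the following reduction, which needs no assumption. Here $|U|$ is the number of constraints of a unique game $U$, and $\operatorname{val}(U)$ is the largest fraction of them that can be satisfied together.

**Theorem 1** *For every $\epsilon>0$ there are an integer $L$ and reals $\eta,\delta>0$ such that the following holds for every fixed alphabet size $R$. A deterministic algorithm takes a unique game $U$ and a number $k=L^m$, $m\ge1$, runs in time*
$$\exp\big(O(\ln k\,\ln|U|+\ln^2k\,\ln\ln k)\big),$$
*and outputs a $k$-commodity network and a number $Q>0$ such that:*

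1. *If $\operatorname{val}(U)\ge1-\eta$, there is a multicut of capacity at most $Q$.*
2. *If $\operatorname{val}(U)\le\delta$, then for every $p$, every arc set separating $p$ commodities has capacity at least $p\,k^{-\epsilon}Q$. In particular, every multicut has capacity at least $k^{1-\epsilon}Q$.*

Two choices of $k$ give the hardness results.

**Theorem 2** *Assume the UGC and that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$. For every $\epsilon>0$ there is a $\gamma>0$ such that neither Directed Multicut nor Directed Sparsest Cut can be approximated in polynomial time within*
$$k^{1-\epsilon}\exp\big(\gamma\sqrt{\ln n/\ln\ln n}\big).$$

Under these assumptions, then, the exponent of $k$ in the trivial guarantee is optimal, even if a factor much larger than any power of $\log n$ is allowed for free. A weaker assumption suffices for polylogarithmic factors.

**Theorem 3** *Assume the UGC and that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For all $\epsilon,b>0$, neither problem can be approximated in polynomial time within $k^{1-\epsilon}(\ln n)^b$.*

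The reduction repeats a single operation, which wires together many copies of the current network. Each application multiplies the number of commodities by $L$ and the gap by $\Omega(L/\log L)$. The difficulty is that a multicut of a copy does not block that copy: a path may enter at $s_j$ and leave at $t_{j'}$ with $j'\ne j$.

To control such paths we give each terminal of each copy a position, which is a vector with one coordinate per commodity. Passing from $s_j$ to $t_{j'}$ changes the position by a multiple of a vector that has no positive entry unless $j=j'$. A good labeling of the game selects a hidden correction to the positions. After the correction, the multiple is zero in all but an $O(1/L)$ fraction of the copies and nonnegative in the rest, so it suffices to cut only those few copies. If the game has no good labeling, the hidden vectors average out, and the different commodities must be cut in many different copies.

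We now describe how this relates to earlier work. As a function of $n$, the ratio $O(\sqrt{n\log k})$ of [6] was improved to $O(\sqrt n)$ by Gupta [11], to $\tilde O(n^{11/23})$ by Agarwal, Alon, and Charikar [1], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [3]. Chuzhoy and Khanna [7] proved a flow-cut gap of $\tilde\Omega(n^{1/7})$, and hardness of $2^{\Omega(\log^{1-\epsilon}n)}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. Their hardness factor exceeds ours as a function of $n$ and does not need the UGC. However, their $k$ is polynomial in $n$, so the factor is $k^{o(1)}$. The theorems of [5, 7, 15] are all consistent with a ratio of $\sqrt k\log n$.

Several of our ingredients have precedents. Amplifying a gap by recursive substitution is a standard plan (see, e.g., [12]). Vector labels are used in [7] to suppress paths that mix commodities. Hiding a counter in one coordinate of a long code is an idea of Svensson [19] and Lee [15]. Lemma 5 is a form of the Ruzsa–Szemerédi constructions of [8, 10], and Lemma 6 uses the cube of [18]. Lemma 8 rests on a theorem of Bourgain [4], and is close in spirit to Austin's junta theorem for $\ell_\infty$-Lipschitz functions [2].

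## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$ and let $\mathbf 1$ be the all-ones vector. Inequalities between vectors hold entrywise, and $\max v$ is the largest entry of $v$. For $j\in[q]$, let $d_j\in\mathbb Z^q$ have $+1$ in position $j$ and $-1$ elsewhere. Then
$$d_j+d_{j'}\le0\qquad\text{whenever }j\ne j'. \tag{1}$$
Define $\hat d_j\in\mathbb Z^{[L]\times[q]}$ by $\hat d_j(a,l)=d_j(l)$.

A network is *standard* if all capacities are $1$ or $\infty$, its terminals are distinct, no arc enters a source, and no arc leaves a sink. Let $W(G)$ be the number of unit arcs of $G$. Infinite capacities will be made finite at the end.

A *unique game* $U$ is a loopless multigraph with $|U|$ edges. Each edge $e=(u,u')$ carries a permutation $\pi_e$ of $[R]$, which is inverted when $e$ is read backwards. A labeling $\lambda$ satisfies $e$ if $\lambda(u')=\pi_e(\lambda(u))$. The UGC [13] (see [14] for the unweighted form) states that for all $\eta,\delta>0$ there is an $R$ for which it is NP-hard to distinguish $\operatorname{val}(U)\ge1-\eta$ from $\operatorname{val}(U)\le\delta$.

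We reduce degrees by expander replacement [17]. The game $H$ has a vertex $(u,e)$ for each edge $e$ of $U$ and each end $u$ of $e$. The two vertices belonging to $e$ are joined by an edge carrying $\pi_e$. The vertices belonging to $u$ form the *cloud* of $u$. On each cloud we place identity constraints along a multigraph of maximum degree at most $\Delta$, in which every set $S$ containing at most half the cloud has at least $|S|$ boundary edges. Here $\Delta$ is an absolute constant, and $H$ can be built in polynomial time.

We use Bourgain's sharp threshold theorem in the following qualitative form.

**Lemma 4** ([4]; see [16, Theorem 10.47]) *For all $\zeta,K>0$ there are $B,\kappa_0>0$, depending on nothing else, with the following property. Let $(\Xi,\nu)$ be a finite probability space, and let $f:\Xi^R\to\{0,1\}$ satisfy $\operatorname{Var}f\ge\zeta$ and $\sum_r\mathbb E[\operatorname{Var}_{x_r}f]\le K$ under $\nu^R$. Then some fixing of at most $B$ coordinates changes the mean of $f$ by at least $\kappa_0$.*

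Throughout, $L$ is a sufficiently large constant integer, and
$$\sigma=1000L,\quad A=\lceil4\sigma\ln L\rceil,\quad\Lambda=4A+10L,\quad\alpha=\frac1{L(\Lambda+1)},\quad N=200(\Lambda+2).$$
Thus $N=O(L\ln L)$, with an absolute implied constant.

## 3 Tools for the reduction

### 3.1 A small substitute for a product space

We would like to use the grid $\{0,\dots,P-1\}^q$, but it is exponential in $q$. The next lemma gives a much smaller set in which one coordinate can still be varied while the others hardly move.

**Lemma 5** *For all positive integers $P$ and $q$ there are a set $\Theta$ and maps $\theta_1,\dots,\theta_q:\Theta\to\{0,\dots,P-1\}$ with the following property. For each $j$, the set $\Theta$ is partitioned into $j$-fibers. On each $j$-fiber, $\theta_j$ is a bijection and every other $\theta_l$ varies by at most $1$. We have $|\Theta|=(2PD)^D$, where $D=\lceil2P^2\ln(3q)\rceil$, and the construction takes time polynomial in $|\Theta|$.*

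**Proof.** Choose $a_1,\dots,a_q\in\{\pm1\}^D$ greedily so that $|\langle a_j,a_l\rangle|\le D/P$ for $j\ne l$. By Hoeffding's inequality, a random vector conflicts with an earlier one with probability at most $2q\,e^{-D/(2P^2)}<1$, so the process never gets stuck.

Let $\Theta=(\mathbb Z/2PD\mathbb Z)^D$, and put
$$e_j(\xi)=\big\lfloor(\langle a_j,\xi\rangle\bmod2PD)/D\big\rfloor,\qquad\theta_j=\min\{e_j,\,2P-1-e_j\}.$$
Adding $a_j$ to $\xi$ increases $e_j$ by $1$ modulo $2P$. Hence the sets $\{\xi,\xi+a_j,\dots,\xi+(P-1)a_j\}$ with $e_j(\xi)\in\{0,P\}$ partition $\Theta$, and $\theta_j$ is a bijection on each. Within such a set, $\langle a_l,\xi\rangle$ moves by less than $D$ for $l\ne j$. So $e_l$ moves by at most $1$ cyclically, and $\theta_l$ varies by at most $1$. ∎

### 3.2 The public positions

Call $f:\mathbb R^{[L]\times[q]}\to\mathbb R$ *admissible for $(a,j)$* if it is nondecreasing and, for all $v$ and all real $t$,
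$$f(v+t\mathbf 1)=f(v)+t,\qquad v(a,j)-\Lambda-1\le f(v)\le v(a,j).$$
Such an $f$ is 1-Lipschitz in the maximum norm. Later, its sign will tell us which side of a cut a position lies on.

Take $\Theta$ from Lemma 5 with $P=N$. Let $Y$ be the multiset of vectors $y$ given by
$$y(a,l)=\tau+\theta_l(\xi_0)+\theta_l(\xi_a)-(N-1),$$
one for each choice of $\tau\in\{0,\dots,N-1\}$ and $\xi_0,\dots,\xi_L\in\Theta$.

**Lemma 6** *Let $j\in[q]$ and $S\subseteq[L]$, and for each $a\in S$ let $f_a$ be admissible for $(a,j)$. For at least a fraction $|S|/(16N)$ of the $y\in Y$, there is an $a\in S$ with*
$$f_a(y-5\hat d_j)\le-5\quad\text{and}\quad f_a(y+5\hat d_j)>4. \tag{2}$$

**Proof.** Fix the $j$-fiber of each of $\xi_0,\dots,\xi_L$. This leaves $N^{L+2}$ choices, indexed by $\tau$ and $\theta_j(\xi_0),\dots,\theta_j(\xi_L)$. There are constants $c(a,l)$ such that $|y(a,l)-\tau-c(a,l)|\le2$ for all these choices and all $l\ne j$.

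For $w\in\mathbb Z^L$ and $\tau\in\mathbb Z$, let $\Phi_a(w,\tau)$ be the value of $f_a$ at the vector that equals $w$ in the positions $(\cdot,j)$ and $\tau+c(\cdot,l)$ in the other positions. With $w=y(\cdot,j)$, admissibility gives
$$f_a(y-5\hat d_j)\le\Phi_a(w,\tau+12)-5,\qquad f_a(y+5\hat d_j)\ge\Phi_a(w,\tau-12)+5.$$
So (2) holds whenever both $\Phi_a(w,\tau\pm12)$ lie in $(-1,0]$.

Now fix also $\ell=\tau+\theta_j(\xi_0)-(N-1)$ to be one of the $N/2$ integers in $(-N/2,0]$. At least $N/2$ values of $\tau$ remain possible. For each of them, $w$ ranges over the same cube $\{\ell,\dots,\ell+N-1\}^L$. Call $(w,\tau)$ *critical* if $\Phi_a(w,\tau)\in(-1,0]$ for some $a\in S$.

*Claim.* For each $\tau$, at least $|S|N^{L-1}/2$ points $w$ of the cube give critical pairs.

This is essentially the bound of [18]; we include a proof. Let $\chi(w)$ be the indicator vector of $\{a\in S:\Phi_a(w,\tau)>0\}$, and consider the map $w\mapsto w-\chi(w)$. Suppose two distinct noncritical points have the same image. They are at distance at most $1$ and have different $\chi$. So some $\Phi_a$ is positive at one of them and at most $-1$ at the other, contradicting the Lipschitz property. The map is therefore injective on noncritical points.

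For $a\in S$ we have $\chi_a(w)=0$ when $w_a=\ell\le0$, and $\chi_a(w)=1$ when $w_a=\ell+N-1>\Lambda+1$. So coordinate $a$ of the image takes at most $N-1$ values. The number of critical points is thus at least $N^L(1-(1-1/N)^{|S|})\ge|S|N^{L-1}/2$, since $|S|\le N$. This proves the claim.

Next discard every pair $(w,\tau)$ such that, for some $a\in S$, the value $\Phi_a(w,\tau)$ lies in $(-1,0]$ but one of $\Phi_a(w,\tau\pm12)$ does not. For a given $a$ this requires $0\le w_a\le\Lambda+1$, which allows at most $(\Lambda+2)N^{L-1}$ points $w$. For given $a$ and $w$ it happens for at most $24$ values of $\tau$, because $\Phi_a(w,\cdot)$ is monotone. The number of critical pairs left is at least
$$|S|N^{L-1}\big(N/4-24(\Lambda+2)\big)\ge|S|N^L/8,$$
and each satisfies (2). Summing over $\ell$ gives at least $|S|N^{L+1}/16$ of the $N^{L+2}$ choices. ∎

### 3.3 The hidden vectors

A *type* is a pair $\omega=(b,g)$ with $b\in\mathbb Z^q$ and $g\in\mathbb Z$. We call $g=g(\omega)$ its *stretch*, and put
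$$\operatorname{in}_j(\omega)=b-g\,d_j,\qquad\operatorname{out}_j(\omega)=b+g\,d_j.$$
We need a random type whose stretch is almost always $-5$, although $\operatorname{out}_j$ is essentially no smaller than $\operatorname{in}_j$ in distribution.

**Lemma 7** *There is a multiset $\Omega$ of types such that, for a uniformly random $\omega\in\Omega$ and every $j\in[q]$:*

1. *$g(\omega)\ge-5$ always, and $\Pr[g(\omega)\ne-5]\le2/L$.*
2. *$\operatorname{in}_j(\omega)$ and $\operatorname{out}_j(\omega)$ lie in $[0,\Lambda]^q$, and $\Pr[\operatorname{in}_j(\omega)=\ell\mathbf 1]\ge\alpha$ for $\ell=0,\dots,\Lambda$.*
3. *$\omega$ can be coupled with a uniformly random $\omega'\in\Omega$ so that $\operatorname{out}_j(\omega)\ge\operatorname{in}_j(\omega')-2\cdot\mathbf 1$ always.*

*Moreover $|\Omega|=O(|\Theta|)$, where $\Theta$ comes from Lemma 5, and both $P$ and the implied constant depend only on $L$.*

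**Proof.** Let $\psi^*$ be the distribution on $\mathbb Z$ with $\psi^*(t)$ proportional to $(\sigma/(\sigma+1))^{|t|}$. Let $\psi$ be $\psi^*$ conditioned on $[-A,A]$. Their total variation distance is at most $e^{-A/(\sigma+1)}\le L^{-3}$.

Since $\psi$ is rational, it is the distribution of a random entry of some sorted list $\Gamma(0)\le\dots\le\Gamma(P-1)$. Every integer in $[-A,A]$ occurs in the list, so consecutive entries differ by at most $1$. Take $\Theta$ from Lemma 5 with this $P$, and generate $\omega$ as follows.

* With probability $1/L$, the type is *idle*: $g=0$ and $b=\ell\mathbf 1$, with $\ell$ uniform in $\{0,\dots,\Lambda\}$.
* Otherwise the type is *regular*. Independently choose $\tau\sim\psi$, a uniform $\xi\in\Theta$, and a stretch $g$ that is $-5$ with probability $L/(L+1)$ and $5L$ otherwise. Put $b(l)=\Lambda/2+\tau+\Gamma(\theta_l(\xi))$.

This distribution is uniform on a multiset of size $O(|\Theta|)$, and properties 1 and 2 are immediate. It remains to prove property 3.

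*Regular types.* Let $\omega$ and $\omega'$ use the same $j$-fiber. Given the fiber, $\tau$ and $h=\Gamma(\theta_j(\xi))$ are independent with law $\psi$. Define
$$O=(\tau,h)+g(-1,2),\qquad I=(\tau,h)-g(-1,2).$$
Suppose $O(\omega)-I(\omega')\in\{0,\pm(-1,2)\}$. Then $\operatorname{out}_j(\omega)$ and $\operatorname{in}_j(\omega')$ differ by at most $1$ in position $j$, and by at most $2$ elsewhere, the extra $1$ coming from variation within the fiber. We call such an outcome a success.

We first show that $O$ and $I$ can be coupled with certain success when $\psi$ is replaced by $\psi^*$. Work on a single line in direction $(-1,2)$. Index its lattice points consecutively by $t\in\mathbb Z$, and let $w(t)$ be the probability that $(\tau,h)$ is point $t$. Up to the factor $1/(L+1)$, the masses of $O$ and $I$ at $t$ are
$$w_O(t)=Lw(t+5)+w(t-5L),\qquad w_I(t)=Lw(t-5)+w(t+5L).$$
The difference of their cumulative sums is
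$$E(t)=\sum_{s\le t}\big(w_O(s)-w_I(s)\big)=L\sum_{t-5<s\le t+5}w(s)-\sum_{t-5L<s\le t+5L}w(s).$$
Consecutive values of $w$ have ratio between $e^{-3/\sigma}$ and $e^{3/\sigma}$. So every $w(s)$ with $|s-t|\le5L$ is within a factor $e^{0.015}$ of $w(t)$, and
$$|E(t)|\le10L\,w(t)\big(e^{0.015}-e^{-0.015}\big)\le\tfrac13Lw(t)\le\tfrac12\min\{w_O(t),w_O(t+1)\}.$$
Simultaneously for all $t$, move mass $E(t)$ from $t$ to $t+1$, in the opposite direction if $E(t)<0$. No point gives away more than it has, and $w_O$ becomes $w_I$. This is the required coupling.

Returning to $\psi$ changes each of the two laws by at most $2L^{-3}$ in total variation. So the regular types can be coupled with success outside a set of total mass $e\le4L^{-3}$. As $L$ is large, $e\le\alpha$.

*Repairing the failures.* Each idle level has mass $\alpha$. Dissolve the failed pairs, and form the following pairs $(\omega,\omega')$, each kind with mass $e$:

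* a failed $\omega$ with idle $\omega'$ of level $0$;
* idle $\omega$ of level $\ell$ with idle $\omega'$ of level $\ell+1$, for each $0\le\ell<\Lambda$;
* idle $\omega$ of level $\Lambda$ with a failed $\omega'$.

Pair the remaining idle mass with itself. Both marginals are correct, and all the new pairs satisfy $\operatorname{out}_j(\omega)\ge\operatorname{in}_j(\omega')-\mathbf 1$. ∎

### 3.4 Concentration when the game has no good labeling

Let $X=[0,\Lambda]^q$, and let $\rho$ be a positive integer. Consider two kinds of moves on pairs $(z,x)\in V(H)\times X^R$.

* Replace $x$ by any $x'$, at cost $\max\{0,\max_r\max(x'_r-x_r)\}$.
* Follow an edge of $H$ from $z$ to $z'$, with permutation $\pi$, and replace $x$ by the $x'$ with $x'_{\pi(r)}=x_r$. This costs $\Lambda/\rho$.

Let $\operatorname{dist}((z,x),(z',x'))$ be the least cost of getting from $(z,x)$ to $(z',x')$. It obeys the triangle inequality. All moves of the first kind can be postponed and merged into one, so for fixed $R$ it can be computed using breadth-first search on $V(H)\times S_R$.

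Call a real function $F$ *slow* if $F(z',x')-F(z,x)\le\operatorname{dist}((z,x),(z',x'))$ always. A slow function is nondecreasing in $x$.

**Lemma 8** *There are $\rho$ and $\delta>0$, depending only on $L$, for which the following holds whenever $\operatorname{val}(U)\le\delta$. Let $\mu$ be a finitely supported distribution on $X$ with $\mu(\ell\mathbf 1)\ge\alpha$ for $\ell=0,\dots,\Lambda$. Let $F$ be slow, with values in an interval of length $\Lambda+1$, and put $\bar F(z)=\mathbb E_{x\sim\mu^R}F(z,x)$. Then, for uniform $z\in V(H)$ and $x\sim\mu^R$,*
$$\Pr\big[\,|F(z,x)-\bar F(z)|>2\,\big]\le\frac1{64N}.$$

It matters that $\rho$ and $\delta$ do not depend on $q$ or on the smallest atom of $\mu$.

**Proof.** Assume $0\le F\le\Lambda+1$, and suppose the conclusion fails. We construct a good labeling of $U$. Write $\top=\Lambda\mathbf 1$ and $\bot=0$ for the extreme points of $X$. For a nondecreasing $f$ and a product measure, let
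$$I_r(f)=\mathbb E[f\mid x_r=\top]-\mathbb E[f\mid x_r=\bot]\ge0.$$

*Step 1: a measure with bounded total influence.* For $0\le p\le1/2$, obtain $\mu_p$ from $\mu$ by moving mass $p\alpha$ from $\ell\mathbf 1$ to $(\ell+1)\mathbf 1$, for each $\ell<\Lambda$. This couples $x\sim\mu^R$ with $x'\sim\mu_p^R$ so that
$$0\le F(z,x')-F(z,x)\le1. \tag{3}$$
The net effect is to move mass $p\alpha$ from $\bot$ to $\top$. Hence, as in the Margulis–Russo formula, the derivative in $p$ of the mean of $F$ is $\alpha\,\mathbb E_z\sum_rI_r(F(z,\cdot))$. By (3), this derivative is at most $2$ for some $p$. Fix that $p$ and work under $\nu^R$, where $\nu=\mu_p$. Then
$$\nu(\top),\nu(\bot)\ge\alpha/2,\qquad\mathbb E_z\sum_rI_r(F(z,\cdot))\le2/\alpha.$$
Also, by (3), $F(z,x')$ differs from its mean over $x'$ by more than $1$ with probability exceeding $1/(64N)$.

*Step 2: an influential coordinate.* Choose $h$ uniformly in $[0,\Lambda+1]$, and let $f_z$ be the indicator of $F(z,\cdot)>h$. For independent $x,x'\sim\nu^R$, Markov's and Jensen's inequalities give
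$$\frac1{64N}<\mathbb E|F(z,x)-F(z,x')|=2(\Lambda+1)\,\mathbb E_{z,h}\operatorname{Var}f_z.$$
Put $\zeta=1/(256N(\Lambda+1))$ and $K=1/(\alpha\zeta)$. Since $\operatorname{Var}f_z\le1/4$, we have $\operatorname{Var}f_z\ge\zeta$ with probability at least $4\zeta$. Since $\mathbb E_{z,h}\sum_rI_r(f_z)\le2/\alpha$, we have $\sum_rI_r(f_z)>K$ with probability at most $2\zeta$. Thus, with probability at least $2\zeta$,
$$\operatorname{Var}f_z\ge\zeta\quad\text{and}\quad\sum_rI_r(f_z)\le K. \tag{4}$$

Suppose (4) holds. By monotonicity, $I_r(f_z)$ is the probability that $f_z$ still depends on $x_r$ once the other coordinates are chosen. So $\mathbb E[\operatorname{Var}_{x_r}f_z]\le I_r(f_z)$, and Lemma 4 applies. It gives a set $J$ of at most $B$ coordinates, some fixing of which shifts the mean by at least $\kappa_0$.

By monotonicity again, the mean with all of $J$ set to $\top$ exceeds the mean with all of $J$ set to $\bot$ by at least $\kappa_0$. Switch these coordinates one at a time. Some switch, say of $r$, gains at least $\kappa_0/B$, and the setting of the rest of $J$ at that moment has probability at least $(\alpha/2)^B$. Hence
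$$I_r(f_z)\ge\kappa:=(\alpha/2)^B\kappa_0/B.$$

*Step 3: decoding.* For each vertex $u$ of $U$, pick a uniformly random representative $z_u$ of its cloud. In a cloud of size $s$, two independent random vertices are split by a given subset with probability at most $2/s$ times the number of its boundary edges. Apply this to the level sets of $F(\cdot,x)$ and integrate. The cloud has at most $\Delta s/2$ edges, and $F$ changes by at most $\Lambda/\rho$ across each. So $\mathbb E|F(z,x)-F(z_u,x)|\le\Delta\Lambda/\rho$ for $z$ uniform in the cloud.

Now let $z=(u,e)$ be uniform in $V(H)$, with $e=(u,u')$, and let $z'=(u',e)$. Identify coordinate $r$ at $u$ with coordinate $\pi_e(r)$ at $u'$. Then
$$\mathbb E\Big[\|f_{z_u}-f_z\|_1+\|f_z-f_{z'}\|_1+\|f_{z'}-f_{z_{u'}}\|_1\Big]\le(2\Delta+1)\Lambda/\rho.$$
Choose $\rho$ so that this is at most $\zeta\alpha\kappa/4$. The sum in brackets is then at most $\alpha\kappa/4$ with probability at least $1-\zeta$. We always have $|I_r(f)-I_r(f')|\le(2/\alpha)\|f-f'\|_1$. By Step 2, with probability at least $\zeta$ there is therefore an $r$ such that
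$$I_r(f_{z_u})\ge\kappa/2\quad\text{and}\quad I_{\pi_e(r)}(f_{z_{u'}})\ge\kappa/2.$$

For any nondecreasing Boolean $f$,
$$\frac{\alpha^2}4\sum_rI_r(f)^2\le\sum_r\operatorname{Var}\big(\mathbb E[f\mid x_r]\big)\le\operatorname{Var}f\le\frac14.$$
So each list $\{r:I_r(f_{z_u})\ge\kappa/2\}$ has at most $4/(\alpha\kappa)^2$ members. Label each $u$ independently by a random member of its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\zeta(\alpha\kappa)^4/16$. Taking $\delta$ smaller than this gives a contradiction. ∎

## 4 The reduction

Fix $\rho$ and $\delta$ from Lemma 8, and put $\eta=1/(L(\Delta+1)^\rho)$.

### 4.1 The substitution step

Let $G$ be a standard network with $q$ commodities. We build a standard network $G^*$ whose $Lq$ commodities are indexed by $[L]\times[q]$.

Take disjoint copies of $G$, one for each
$$(y,z,\omega_1,\dots,\omega_R)\in Y\times V(H)\times\Omega^R.$$
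We call the terminals of the copies *ports*. Each port has a position in $\mathbb R^{[L]\times[q]}\times V(H)\times X^R$. In the copy above,
$$s_j\text{ is at }\big(y-5\hat d_j,\ z,\ (\operatorname{in}_j(\omega_r))_{r}\big),\qquad t_j\text{ is at }\big(y+5\hat d_j,\ z,\ (\operatorname{out}_j(\omega_r))_{r}\big).$$
For positions $p=(v,z,x)$ and $p'=(v',z',x')$, let
$$\operatorname{rise}(p,p')=\max(v'-v)+\operatorname{dist}((z,x),(z',x')).$$

Add new terminals $s_i^*,t_i^*$ for each $i\in[L]\times[q]$, and the following arcs of infinite capacity:

1. from each port at $p$ to every other port at a position $p'$ with $\operatorname{rise}(p,p')\le0$;
2. from $s_i^*$ to every port with $v(i)\le0$;
3. from every port with $v(i)\ge\Lambda+1$ to $t_i^*$.

Note that $W(G^*)$ is $W(G)$ times the number of copies.

### 4.2 Games with a good labeling

**Lemma 9** *Suppose $\operatorname{val}(U)\ge1-\eta$ and $G$ has a multicut of capacity at most $\beta W(G)$. Then $G^*$ has a multicut of capacity at most $(3\beta/L)W(G^*)$.*

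**Proof.** Take an optimal labeling of $U$, and give each vertex $z$ of $H$ the label $\lambda(z)$ of its cloud. Let $Z$ be the set of ends of violated edges of $H$. It contains at most an $\eta$ fraction of $V(H)$. Let $\phi(z)$ be the minimum of $1$ and $1/\rho$ times the graph distance from $z$ to $Z$, with $\phi=1$ if $Z$ is empty. Degrees in $H$ are at most $\Delta+1$, so $\phi(z)<1$ for at most a fraction $\eta(\Delta+1)^\rho=1/L$ of the vertices.

Delete the given multicut from each copy with $\phi(z)<1$ or $g(\omega_{\lambda(z)})\ne-5$. By Lemma 7(1), this affects at most a fraction $3/L$ of the copies.

Fix a commodity $i=(a,l)$, and define the potential
$$\Pi(v,z,x)=v(i)+\phi(z)\,x_{\lambda(z)}(l).$$
Its second term lies in $[0,\Lambda]$, and we check that this term is slow. A move that changes only $x$ raises it by at most the cost of the move. Along a satisfied edge of $H$, the vector $x_{\lambda(z)}$ is unchanged and $\phi$ changes by at most $1/\rho$. Along a violated edge, $\phi=0$ at both ends. It follows that $\Pi(p')-\Pi(p)\le\operatorname{rise}(p,p')$, so $\Pi$ does not increase along arcs of the first kind.

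When a path uses arcs inside a copy, it passes from some port $s_j$ to some port $t_{j'}$ of that copy. This changes $\Pi$ by
$$\big(5+\phi(z)\,g(\omega_{\lambda(z)})\big)\cdot(d_j+d_{j'})(l).$$
If the copy was left intact, the first factor is zero. If it was cut, then $j\ne j'$, so the second factor is at most zero by (1), while the first is nonnegative.

Thus $\Pi$ never increases from port to port along a surviving path. But $\Pi\le\Lambda$ at every out-neighbor of $s_i^*$, and $\Pi\ge\Lambda+1$ at every in-neighbor of $t_i^*$. So commodity $i$ is separated. ∎

### 4.3 Games with no good labeling

Say that a network $G$ is *$\beta$-costly* if, for every $p$, every arc set separating $p$ commodities has capacity at least $p\beta W(G)$.

**Lemma 10** *If $\operatorname{val}(U)\le\delta$ and $G$ is $\beta$-costly, then $G^*$ is $\beta/(32N)$-costly.*

**Proof.** Let $M$ be a set of arcs of $G^*$, which we may assume has finite capacity. For $j\in[q]$, let $S_j$ be the set of $a\in[L]$ such that $M$ separates $(a,j)$.

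*Claim.* In at least a fraction $|S_j|/(32N)$ of the copies, the arcs of $M$ inside the copy separate commodity $j$ of that copy.

The lemma follows from the claim. Averaged over the copies, the number of separated commodities is at least $\sum_j|S_j|/(32N)$. The copies are disjoint and each is $\beta$-costly, so $M$ has capacity at least $\sum_j|S_j|\cdot\beta W(G^*)/(32N)$.

To prove the claim, let $a\in S_j$ and $i=(a,j)$. Let $\mathcal R_a$ be the set of positions of ports reachable from $s_i^*$ in $G^*-M$. For *every* position $p=(v,z,x)$, whether or not a port is there, define
$$F_a(p)=\min\Big\{v(i),\ \min_{p'\in\mathcal R_a}\operatorname{rise}(p',p)\Big\}.$$
No infinite arc is in $M$, so a port at $p$ is reachable from $s_i^*$ if and only if $F_a(p)\le0$. Since $t_i^*$ is unreachable, every $(v',z',x')\in\mathcal R_a$ has $v'(i)<\Lambda+1$. Hence
$$v(i)-\Lambda-1\le F_a(v,z,x)\le v(i).$$
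It follows that $F_a(\cdot,z,x)$ is admissible for $(a,j)$. By the triangle inequality, $F_a(v,\cdot,\cdot)$ is slow.

Let $\mu$ be the law of $\operatorname{in}_j(\omega)$, and put $\bar F_a(v,z)=\mathbb E_{x\sim\mu^R}F_a(v,z,x)$. Each $\bar F_a(\cdot,z)$ is again admissible. Choose a copy $(y,z,\omega_1,\dots,\omega_R)$ uniformly at random. By Lemma 6, applied for each $z$, with probability at least $|S_j|/(16N)$ some $a\in S_j$ satisfies
$$\bar F_a(y-5\hat d_j,z)\le-5,\qquad\bar F_a(y+5\hat d_j,z)>4. \tag{5}$$

Write $x^{\rm in}=(\operatorname{in}_j(\omega_r))_r$ and $x^{\rm out}=(\operatorname{out}_j(\omega_r))_r$. Applying Lemma 7(3) independently for each $r$ gives a vector $x'\sim\mu^R$ with $x^{\rm out}\ge x'-2\cdot\mathbf 1$. Both $x^{\rm in}$ and $x'$ have law $\mu^R$ and are independent of $(y,z)$.

By Lemma 7(2), we may apply Lemma 8 for each fixed $y$ and $a$. Except with probability at most $2|S_j|/(64N)$, all $a\in S_j$ then satisfy
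$$\begin{aligned}
F_a(y-5\hat d_j,z,x^{\rm in})&\le\bar F_a(y-5\hat d_j,z)+2,\\
F_a(y+5\hat d_j,z,x^{\rm out})&\ge F_a(y+5\hat d_j,z,x')-2\ge\bar F_a(y+5\hat d_j,z)-4.
\end{aligned} \tag{6}$$

So (5) and (6) hold together for some $a$ with probability at least $|S_j|/(32N)$. In that event $F_a$ is negative at the port $s_j$ of the copy and positive at its port $t_j$. The first port is reachable from $s_{(a,j)}^*$ and the second is not. Therefore $M$ meets every $s_j\to t_j$ path inside the copy. ∎

### 4.4 The proofs of Theorems 1, 2, and 3

**Proof of Theorem 1.** Since $N=O(L\ln L)$, we can choose $L$ so large that $96N/L\le L^\epsilon$. Let $G_0$ consist of one commodity and a single unit arc from its source to its sink. It has a multicut of capacity $W(G_0)=1$, and it is 1-costly. Put $G_{s+1}=G_s^*$, using the same game $U$ at every step. Then $G_m$ has $k=L^m$ commodities.

Let $W=W(G_m)$ and $Q=(3/L)^mW$. Part 1 follows from Lemma 9 by induction. If $\operatorname{val}(U)\le\delta$, then by Lemma 10 and induction, separating $p$ commodities costs at least
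$$\frac{pW}{(32N)^m}=pQ\Big(\frac L{96N}\Big)^m\ge p\,k^{-\epsilon}Q.$$
Replace each infinite capacity by $kW$. Both parts remain true, because $kW\ge p\,k^{-\epsilon}Q$.

At each step $q\le k$, so Lemma 5 gives $|Y|,|\Omega|\le\exp(O(\ln k\ln\ln k))$. As $R$ is fixed and $|V(H)|=2|U|$, a step multiplies the number of vertices by at most $|U|\exp(O(\ln k\ln\ln k))$. There are $m\le\ln k$ steps, each taking time polynomial in the size of its output. This gives the stated running time. ∎

For both remaining proofs, apply Theorem 1 with $\epsilon/2$, and take $R$ from the UGC for the resulting $\eta$ and $\delta$. The minimum multicut is then at most $Q$ or at least $k^{1-\epsilon/2}Q$. The minimum sparsity is correspondingly at most $Q/k$ or at least $k^{-\epsilon/2}Q$. For either problem, a ratio below $k^{1-\epsilon/2}$ distinguishes the two cases. We may assume that $|U|$ is large.

**Proof of Theorem 2.** Let $k$ be the least power of $L$ that is at least $|U|$. The reduction takes quasi-polynomial time, and $\ln n\le C\ln^2k\ln\ln k$ for some constant $C\ge1$. Hence $\sqrt{\ln n/\ln\ln n}\le\sqrt C\ln k$. For $\gamma<\epsilon/(2\sqrt C)$, the ratio in the theorem is below $k^{1-\epsilon/2}$ on these instances. A polynomial-time algorithm with that ratio would therefore put NP in quasi-polynomial time. ∎

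**Proof of Theorem 3.** Let $k$ be the least power of $L$ that is at least $(\ln|U|)^{5b/\epsilon}$. The reduction takes time $|U|^{O(\ln\ln|U|)}$, so $(\ln n)^b\le(\ln|U|)^{2b}<k^{\epsilon/2}$. Again the ratio is below $k^{1-\epsilon/2}$, and the assumption on NP is contradicted. ∎

## 5 Further remarks

The construction cannot reach $k=n^{\Omega(1)}$. It has $\Theta(\log k)$ steps, and a step applied to $q$ commodities multiplies the size by at least $q$. We do not know whether hardness of $k^{1-\epsilon}$ persists when $k$ is much larger than $\exp(\sqrt{\ln n})$, and our result does not give hardness of $n^{\Omega(1)}$.

The constraints of the game must be permutations in Lemma 8, where following an edge has to preserve the product measure. It would be interesting to replace the UGC by a weaker hypothesis. It would also be interesting to remove the factor $O(\log L)$ lost at each step, and so obtain hardness of $\Omega(k)$ on networks of quasi-polynomial size.

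## References

[1] A. Agarwal, N. Alon, and M. Charikar. Improved approximation for directed cut problems. In Proc. STOC 2007.

[2] T. Austin. On the failure of concentration for the $\ell^\infty$-ball. Israel Journal of Mathematics 211, 2016.

[3] G. Bodwin and L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[4] J. Bourgain. On sharp thresholds of monotone properties. Appendix to E. Friedgut, Sharp thresholds of graph properties, and the $k$-SAT problem. Journal of the AMS 12, 1999.

[5] C. Chekuri and V. Madan. Approximating multicut and the demand graph. In Proc. SODA 2017. arXiv:1607.07200.

[6] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. Combinatorica 25, 2005. Preliminary version in Proc. FOCS 2001.

[7] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. Journal of the ACM 56(2), 2009.

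[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In Proc. STOC 2002.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. SIAM Journal on Computing 25:235–251, 1996.

[10] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In Proc. SODA 2012.

[11] A. Gupta. Improved results for directed multicut. In Proc. SODA 2003.

[12] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In Proc. STOC 2003.

[13] S. Khot. On the power of unique 2-prover 1-round games. In Proc. STOC 2002.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. Journal of Computer and System Sciences 74, 2008.

[15] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In Proc. ICALP 2017. arXiv:1607.05133.

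[16] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43, 1991.

[18] M. Saks, A. Samorodnitsky, and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. Combinatorica 24:525–530, 2004.

[19] O. Svensson. Hardness of vertex deletion and project scheduling. Theory of Computing 9, 2013.
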